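\documentclass[12pt,leqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[width=6.5in,height=8.8in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pn}{\mathcal{P}_n}
\newcommand{\Z}{\mathcal{Z}_n^{\Phi}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Rotational symmetry and random zeros]{Rotational symmetry and asymptotic normality of\\ zeros of non-Gaussian random polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study smooth linear statistics of zeros of random polynomials of degree $n$ on $\C^m$. The coefficients in an orthonormal basis of a weighted $L^2$-space are iid and centered, with a bounded density on $\C$ and a finite fourth moment. For nontrivial test forms supported in the bulk, we show that the variance has order $n^{-m}$ in every basis, and we prove a central limit theorem when the basis consists of the orthogonal polynomials of the weight. The central limit theorem holds for every sequence of orthonormal bases if and only if the law of the coefficients is invariant under a nontrivial rotation. In general, each limit law is that of a Gaussian variable plus an independent linear series in the coefficients.
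\end{abstract}

\maketitle

\section{Introduction}

Fix a $\mathscr{C}^2$ weight $\varphi:\C^m\to\mathbb{R}$ with $\varphi(z)\geq(1+\epsilon_0)\log|z|$ outside a ball, for some $\epsilon_0>0$. Write $dV_m$ for Lebesgue measure. For large $n$, the formula
$$\|f\|^2:=\int_{\C^m}|f|^2e^{-2n\varphi}dV_m$$
makes the space $\pn$ of polynomials of degree at most $n$ a Hilbert space. Given an orthonormal basis (ONB) $\{P_j^n\}_{j=1}^{d_n}$, we form the random polynomial
$$f_n=\sum_{j=1}^{d_n}\xi_jP_j^n .$$
The coefficients are iid, and we assume throughout that
\begin{equation}\label{H}
\xi_1\ \text{has a bounded density } p \text{ on } \C,\qquad \E\xi_1=0,\qquad \E|\xi_1|^2=1,\qquad \E|\xi_1|^4<\infty .
\end{equation}
The law of $f_n$ then depends in general on the basis. We call the basis \textit{graded} if it contains a basis of $\mathcal{P}_k$ for each $k\leq n$. The orthogonal polynomials of the weight, obtained by the Gram--Schmidt process from the monomials listed by increasing degree, form a graded basis.

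Let $\varphi^e$ be the upper envelope of the plurisubharmonic (psh) functions $u\leq\varphi$ with $u\leq\log^+|z|+O(1)$. The \textit{bulk} $\mathcal{B}$ is the set of interior points of $\{\varphi^e=\varphi\}$ near which $\varphi$ is smooth and strictly psh. We fix a real $(m-1,m-1)$ form $\Phi$ with $\mathscr{C}^2$ coefficients and compact support in $\mathcal{B}$, such that
$$dd^c\Phi=\psi\, dV_m\not\equiv0,\qquad dd^c=\tfrac{i}{\pi}\partial\overline\partial .$$
The corresponding \textit{linear statistic} is the integral $\Z:=\langle[Z_{f_n}],\Phi\rangle$ of $\Phi$ over the zero divisor of $f_n$. We say that the central limit theorem (CLT) holds if
\begin{equation}\label{clt}
\frac{\Z-\E\Z}{\sqrt{\Var\Z}}\longrightarrow\mathcal{N}(0,1)\quad\text{in distribution as } n\to\infty .
\end{equation}

For standard complex Gaussian coefficients, theorems of this type were proved by Sodin and Tsirelson \cite{ST} in dimension one, by Shiffman and Zelditch \cite{SZ} for positive line bundles, and by Bayraktar \cite{B17} in the present setting. Later work treats rough test functions \cite{NS}, sequences of line bundles \cite{BG} and higher codimension \cite{G}, again with Gaussian coefficients.

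For other coefficients, the limiting distribution of zeros is known to be universal \cite{BL,B16,BCM}, and so are the local correlations in the classical models in one variable \cite{TV}. There are also CLTs for the number of real zeros; see \cite{NV,AN} and the references therein. Closest to our setting, Bayraktar and Bojnik \cite{BB} recently proved a CLT with general coefficients and bases for the \textit{mass} of a random section, which is a quadratic form in the $\xi_j$. We know of no published proof of (\ref{clt}) for non-Gaussian coefficients. Our first result establishes it for orthogonal polynomials in every dimension.

\begin{thm}\label{T1}
Let $\varphi$ and $\Phi$ be as above and assume (\ref{H}). Then the CLT (\ref{clt}) holds for every sequence of graded ONBs.
\end{thm}

The Gaussian theorem of \cite{B17} holds in every basis. The next result determines which laws satisfying (\ref{H}) share this property.

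\begin{thm}\label{T2}
Let $\varphi$ and $\Phi$ be as above and assume (\ref{H}).
\begin{itemize}
\item[(1)] There is $C>0$ such that, for all large $n$ and every ONB of $\pn$,
$$C^{-1}n^{-m}\leq\Var\Z\leq Cn^{-m}.$$
\item[(2)] If $\zeta\xi_1$ has the same law as $\xi_1$ for some $\zeta\neq1$ with $|\zeta|=1$, then (\ref{clt}) holds for every sequence of ONBs.
\item[(3)] If there is no such $\zeta$, then there is a sequence of ONBs for which no subsequence of the variables in (\ref{clt}) has a Gaussian limit.
\end{itemize}
\end{thm}

Thus every symmetric law satisfying (\ref{H}) obeys the CLT in all bases. The uniform law on a triangle with barycenter $0$ does so exactly when the triangle is equilateral. The obstruction is the mean of $1/f_n$. Put
\begin{equation}\label{b}
b_j^n:=n^{m/2}\int_{\C^m}\psi(z)\,P_j^n(z)\,\E\Big[\frac{1}{f_n(z)}\Big]\,dV_m(z).
\end{equation}

\begin{thm}\label{T3}
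Let $\varphi$ and $\Phi$ be as above, assume (\ref{H}), and take any sequence of ONBs. Every subsequential limit in distribution of $n^{m/2}(\Z-\E\Z)$ has the form
$$s\,\mathcal{N}+\sum_{j\geq1}\Re(\beta_j\xi_j),$$
where $s\geq0$, $\sum|\beta_j|^2<\infty$, and $\mathcal{N}$ is a standard real Gaussian variable independent of the $\xi_j$. If $\max_j|b_j^n|\to0$, then (\ref{clt}) holds.
\end{thm}

Real and discrete coefficients are not covered. Some restriction of this kind is necessary. If $m=1$, $\varphi=|z|^2/2$, the basis consists of positive multiples of the monomials and $\Phi(\overline z)=-\Phi(z)$, then real coefficients give $\Z\equiv0$.

In an arbitrary basis $f_n(z)$ may be dominated by a few coefficients, so we do not compare with the Gaussian ensemble. Section 2 collects the facts we need about the Bergman kernel. In Section 3 we show that the singularity of the logarithm contributes little to the variance, and we obtain the lower bound by perturbing the coefficients with a Toeplitz matrix. In Section 4 we apply a normal approximation theorem of Chatterjee \cite{C08} to the regularized statistic. The idea of controlling second differences in operator norm comes from his second order Poincar\'e inequalities \cite{C09}. Section 5 constructs the bases of Theorem \ref{T2}(3).

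\section{Bergman kernel asymptotics}

From now on $n$ is large and usually omitted from the notation. Constants $c,C>0$ may depend on $\varphi$, $\Phi$ and $p$, but not on $n$ or on the basis. Let $K_n(z,w)=\sum_jP_j(z)\overline{P_j(w)}$ be the Bergman kernel. Set
$$\kk_z:=\frac{K_n(\cdot,z)}{\sqrt{K_n(z,z)}},\qquad \widehat f(z):=\langle f,\kk_z\rangle=\frac{f(z)}{\sqrt{K_n(z,z)}}\quad(f\in\pn).$$
With $d=d_n$, the vector $v(z):=(\widehat P_j(z))_{j\leq d}\in\C^d$ has length one, and
$$\rho(z,w):=\langle v(z),v(w)\rangle=\widehat{\kk_w}(z)$$
does not depend on the basis. We also put
$$X:=\operatorname{supp}\psi,\qquad N:=n^m,\qquad \mu:=N\,dV_m|_X ,$$
so that $d+\mu(X)\leq CN$. Let $\Lambda_z(u,u')=\sum\varphi_{j\overline k}(z)u_j\overline{u'_k}$ be the Levi form of $\varphi$. We use the following estimates from \cite[Theorems 2.1, 2.4 and Remark 2.2]{B17}, which build on work of Berman \cite{Be}.

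\begin{thm}[\cite{B17}]\label{BK}
Uniformly for $z,w$ in a compact subset of $\mathcal{B}$,
\begin{gather}
n^{-m}K_n(z,z)e^{-2n\varphi(z)}\to(2/\pi)^m\det\Lambda_z,\label{diag}\\
|\rho(z,w)|\leq Ce^{-c\sqrt n|z-w|}.\label{off}
\end{gather}
\end{thm}

\begin{lem}\label{kernel}
Uniformly for $z\in X$,
\begin{equation}\label{scale}
\log|\rho(z+u/\sqrt n,z)|\to-\Lambda_z(u,u)
\end{equation}
in $\mathscr{C}^2$ on compact sets of $u\in\C^m$. Moreover, for $z\in X$ and $0<t\leq1/2$,
\begin{gather}
\int|\rho(z,w)|\,d\mu(w)\leq C,\label{A}\\
\mu\{w:1-|\rho(z,w)|^2\leq t\}\leq Ct.\label{B}
\end{gather}
The matrix $A_{jk}:=\langle\psi P_k,P_j\rangle$ satisfies, uniformly in the basis,
\begin{equation}\label{Toep}
\|A\|\leq C,\qquad \sup_{z\in X}|A^{T}v(z)-\psi(z)v(z)|\to0 .
\end{equation}
\end{lem}

\begin{proof}
We polarize (\ref{diag}) as in \cite{B17}. Write $\varphi(z+u)=\Re Q(u)+\Lambda_z(u,u)+O(|u|^3)$ with $Q$ a holomorphic polynomial of degree at most two. The functions
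$$H_n(u,u'):=n^{-m}K_n\Big(z+\frac u{\sqrt n},z+\frac{u'}{\sqrt n}\Big)e^{-nQ(u/\sqrt n)-n\overline{Q(u'/\sqrt n)}}$$
are holomorphic in $(u,\overline{u'})$. By (\ref{diag}) and the Cauchy--Schwarz inequality they are locally bounded, and on the diagonal $u=u'$ they converge to $(2/\pi)^m\det\Lambda_z\,e^{2\Lambda_z(u,u')}$. By Montel's theorem they converge to this function everywhere, with all derivatives. The argument allows $z$ to run through a convergent sequence, so the convergence is uniform in $z$. Since $|\rho(z+u/\sqrt n,z)|^2=|H_n(u,0)|^2/(H_n(u,u)H_n(0,0))$, we get (\ref{scale}).

The bound (\ref{A}) follows from (\ref{off}). Suppose that $w=z+u/\sqrt n\in X$ and $1-|\rho(z,w)|^2\leq t\leq1/2$. Then $|u|\leq C$ by (\ref{off}). The left side of (\ref{scale}) and its gradient vanish at $u=0$, so convergence in $\mathscr{C}^2$ gives $c|u|^2\leq-\log|\rho|\leq t$. This proves (\ref{B}).

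Clearly $\|A\|\leq\sup|\psi|$. For $f=\sum x_jP_j$ we have
$$\sum_jx_j\big(A^Tv(z)-\psi(z)v(z)\big)_j=\langle f,(\psi-\psi(z))\kk_z\rangle .$$
By (\ref{diag}) and (\ref{scale}), the mass that the probability measure $|\kk_z|^2e^{-2n\varphi}dV_m$ gives to $B(z,R/\sqrt n)$ tends to $1$ as $n\to\infty$ and then $R\to\infty$, uniformly in $z\in X$. Hence $\|(\psi-\psi(z))\kk_z\|\to0$ uniformly, which gives (\ref{Toep}).
\end{proof}

The next lemma is all that we need to know about orthogonal polynomials.

\begin{lem}\label{graded}
For graded ONBs, $\max_j\int_X|P_j^n|e^{-n\varphi}dV_m\to0$.
\end{lem}

\begin{proof}
Let $P\in\mathcal{P}_{k_n}$ be a unit vector of $\pn$ orthogonal to $\mathcal{P}_{k_n-1}$. Passing to a subsequence, assume that $k_n/n\to t\in[0,1]$. Since $|P|e^{-n\varphi}$ is bounded in $L^2$, it suffices to show that it tends to $0$ in measure on $X$.

For $0<s\leq1$ let $\varphi_s:=s(\varphi/s)^e$, and let $\varphi_0:=\min\varphi$. Then $\varphi_s$ is the largest psh minorant of $\varphi$ that is at most $s\log^+|z|+O(1)$. By Berman's regularity theorem \cite{Be}, it is locally $\mathscr{C}^{1,1}$. Put $\mathcal{D}:=\{\varphi_t=\varphi\}$.

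The sub-mean value inequality on balls of radius $1/n$ gives $|P|e^{-n\varphi}=O(n^m)$ on compact sets. So the usc regularization of $\limsup n^{-1}\log|P|$ is at most $\varphi$. By the Bernstein--Walsh inequality it is at most $t\log^+|z|+O(1)$, hence at most $\varphi_t$. Thus $|P|e^{-n\varphi}\to0$ at every point outside $\mathcal{D}$. If $t=0$ we are done: the Hessian of $\varphi$ vanishes almost everywhere on a level set, so $X\cap\mathcal{D}$ is null.

Let $t>0$ and let $x$ be a Lebesgue density point of $X\cap\mathcal{D}$. Choose $c>0$ such that $\varphi-c|z|^2$ is psh near $x$. Locally $0\leq\varphi-\varphi_t\leq C\operatorname{dist}(\cdot,\mathcal{D})^2$, so $\varphi-\varphi_t=o(r^2)$ on $B(x,3r)$. For $s<t$ we have
$$\varphi_t\geq\varphi_s\geq\varphi_0+\frac st(\varphi_t-\varphi_0).$$
We can therefore fix a small $r$ and some $s\in(0,t)$ with $\varphi-\varphi_s<cr^2$ on $B(x,3r)$. For $y\in B(x,r)$, replace $\varphi_s$ on $B(y,r)$ by $\max(\varphi_s,\varphi-c|z-y|^2)$. The result is a psh minorant of $\varphi$ with the same growth, and it equals $\varphi$ at $y$. Hence $\varphi_s=\varphi$ on $B(x,r)$.

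Let $\eta\geq0$ be smooth, supported in $B(x,r)$ and equal to $1$ near $x$. By the H\"ormander--Demailly estimate \cite[Theorem 5.1]{De}, the equation $\overline\partial u=P\,\overline\partial\eta$ has a solution with
$$\int|u|^2e^{-2n\varphi_s}(1+|z|^2)^{-2}dV_m\leq\frac Cn\int|P\,\overline\partial\eta|^2e^{-2n\varphi}dV_m=O(1/n).$$
The entire function $\eta P-u$ is then a polynomial of degree at most $ns+1<k_n$, so it is orthogonal to $P$. Since $\varphi-\varphi_s\geq\max(0,\epsilon_0\log|z|-C)$, we also have $\|u\|^2=O(1/n)$. Therefore
$$\int\eta|P|^2e^{-2n\varphi}dV_m=\langle u,P\rangle\to0 .$$
Almost every point of $X\cap\mathcal{D}$ is a density point, and the lemma follows.
\end{proof}

\section{Variance of linear statistics}

Write $\xi=(\xi_1,\dots,\xi_d)$ and $a\cdot a'=\sum a_ja'_j$, and let $F:=\xi\cdot v=\widehat f_n$. For a real function $g$ on $\C$ put $g':=2\,\partial g/\partial w$, so that its differential is $s\mapsto\Re(g's)$. For $\x\in\C^d$ define
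$$Y_g(\x):=\int\psi\,g(\x\cdot v)\,d\mu,\qquad \nabla_jY_g(\x):=\int\psi\,g'(\x\cdot v)\,v_j\,d\mu .$$
These are evaluated at $\xi$ when no argument is shown. For $g=\log|\cdot|$ we have $g'=1/w$, and we write $Y$ for $Y_g$. By the Poincar\'e--Lelong formula,
\begin{equation}\label{PL}
Y-\E Y=N(\Z-\E\Z).
\end{equation}

By (\ref{A}) and Schur's test, $\rho$ is the kernel of a bounded operator on $L^2(\mu)$. Equivalently,
\begin{equation}\label{bessel}
\int|a\cdot v|^2d\mu\leq C|a|^2,\qquad \sum_j\Big|\int u\,v_j\,d\mu\Big|^2\leq C\int|u|^2d\mu
\end{equation}
for $a\in\C^d$ and $u\in L^2(\mu)$. Since $|v|=1$, it follows that
\begin{equation}\label{schur}
\int|v_j|^2d\mu\leq C,\qquad \sum_j\Big(\int|u||v_j|^2d\mu\Big)^2\leq C\int|u|^2d\mu .
\end{equation}

Let $\e(w):=e^{i\Re w}$ and $\chi(\lambda):=\E\,\e(\lambda\xi_1)$. As $\xi_1$ has a density on $\C$, its real covariance matrix is nondegenerate, $|\chi|<1$ off the origin, and $\chi\to0$ at infinity. Hence
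\begin{equation}\label{cramer}
|\chi(\lambda)|\leq\exp\big(-c\min(1,|\lambda|^2)\big).
\end{equation}
Also $\chi\in L^2$ by Plancherel's theorem, so $\int|\chi|^qdV_1\leq C/q$ for $q\geq2$. The next lemma is a complex version of a theorem of Rudelson and Vershynin \cite{RV}, and the proof follows their division into two cases.

\begin{lem}\label{dens}
Let $k\in\{1,2\}$ and let $V$ be a complex $k\times d$ matrix of rank $k$. Then $V\xi$ has a density on $\C^k$ bounded by $C/\det(VV^*)$.
\end{lem}

\begin{proof}
We may assume that $VV^*=I$. Let $V_j$ be the columns of $V$ and $l_j:=|V_j|^2$, so that $\sum l_j=k$.

Suppose that some $l_j>1/2$. If $k=1$, condition on all coefficients but $\xi_j$. If $k=2$, rotate $\C^2$ so that $V_j=(\sqrt{l_j},0)$. The second coordinate of $V\xi$ does not involve $\xi_j$ and has a bounded density by the case $k=1$. Given all coefficients but $\xi_j$, the first coordinate has density at most $2\|p\|_\infty$.

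Suppose that all $l_j\leq1/2$. For $k$-element sets $S$ of indices put $\pi_S:=|\det(V_j)_{j\in S}|^2$. By the Cauchy--Binet formula, $\sum_S\pi_S=1$ and $\sum_{S\ni j}\pi_S=l_j$. Discard the sets with $\pi_S=0$. H\"older's inequality, a linear change of variables and the inequality of the means give
\begin{align*}
\int_{\C^k}\prod_j|\chi(\lambda\cdot V_j)|\,dV_k&\leq\prod_S\Big(\int_{\C^k}\prod_{j\in S}|\chi(\lambda\cdot V_j)|^{1/l_j}dV_k\Big)^{\pi_S}\\
&\leq\prod_S\Big(\frac C{\pi_S}\prod_{j\in S}l_j\Big)^{\pi_S}\leq C\sum_S\prod_{j\in S}l_j\leq C .
\end{align*}
Fourier inversion completes the proof.
\end{proof}

We now regularize the logarithm. Let $\theta$ be a real radial Schwartz function on $\C$ whose Fourier transform $\vartheta$ equals $1$ for $|\lambda|\leq1/2$ and $0$ for $|\lambda|\geq1$. Let $\ell_r$ be the convolution of $\log|\cdot|$ with $r^{-2}\theta(\cdot/r)$. Comparing the Laplacians of two radial functions, we find
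\begin{equation}\label{ell}
\ell_r(w)=\ell_r(0)+\int\big(1-\e(\lambda w)\big)d\nu_r(\lambda),\qquad d\nu_r:=\frac{\vartheta(r\lambda)}{2\pi|\lambda|^2}\,dV_1 .
\end{equation}
In particular, all derivatives of $\ell_r$ of positive order are bounded. By the mean value property, $\ell_r-\log|\cdot|$ and its gradient decay rapidly at infinity. Consequently
\begin{equation}\label{dyadic}
\log|w|-\ell_\epsilon(w)=\sum_{k\geq0}g_{2^{-k}\epsilon}(w),\qquad g_r(w):=\ell_{r/2}(w)-\ell_r(w)=\int\e(\lambda w/r)G(\lambda)\,dV_1 ,
\end{equation}
where $G$ is a fixed smooth function supported in $\{1/2\leq|\lambda|\leq2\}$. The series converges absolutely in $L^2(\C)$, and the series of gradients converges absolutely in $L^1(\C)$. We write $Y_\epsilon$ for $Y_{\ell_\epsilon}$.

Let $\xi^{j,x}$ be $\xi$ with its $j$th coordinate replaced by $x\in\C$. For $x,x'\in\C$ put $\delta:=x'-x$ and
$$\R_j^g(x,x'):=Y_g(\xi^{j,x'})-Y_g(\xi^{j,x})-\Re\big(\delta\,\nabla_jY_g(\xi^{j,x})\big).$$
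By (\ref{bessel}) and (\ref{schur}), at every point of $\C^d$,
\begin{equation}\label{smooth}
|\nabla Y_\epsilon|^2\leq C_\epsilon N,\qquad |\R_j^{\ell_\epsilon}(x,x')|\leq C_\epsilon|\delta|^2 .
\end{equation}
Call a positive measure $\gamma$ on pairs $(x,x')$ \textit{$\alpha$-admissible} if $\int|\delta|^4d\gamma\leq\alpha$, and if both the $x$-marginal of $|\delta|^2\gamma$ and the $x'$-marginal of $\min(1,|\delta|^2)\gamma$ are at most $\alpha\,p\,dV_1$.

The next lemma is the main estimate. The Hessian of $g_r$ has the same $L^1$-norm for all $r$, so density bounds alone would give a divergent sum over scales. The gain comes from an alternative for the small entries of $v(z)$: either they carry little mass, or they smooth the law of $F(z)$ at scale $r$.

\begin{lem}\label{sing}
Let $g=\log|\cdot|-\ell_\epsilon$ with $\epsilon>0$ small, and let $\gamma$ be $\alpha$-admissible. Then
$$\E|\nabla Y_g|^2\leq C\epsilon^{1/8}N,\qquad \sum_j\int\E|\R_j^g|^2d\gamma\leq C\alpha\,\epsilon^{1/8}N .$$
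\end{lem}

\begin{proof}
By (\ref{dyadic}), Minkowski's inequality and Fatou's lemma, it suffices to prove both bounds for $g=g_r$, with a small $r$ in place of $\epsilon$. Put
$$\tau:=r^{1/4},\qquad \omega(y):=(1+|y|/r)^{-3},\qquad \Delta(z,w):=1-|\rho(z,w)|^2 .$$
The derivatives of $g_r$ of order $i\leq2$ are bounded by $Cr^{-i}\omega$. By Lemma \ref{dens},
$$\Omega(z,w):=\E\big[\omega(F(z))\,\omega(F(w))\big]\leq C\min(r^2,r^4/\Delta)\leq Cr^{7/2}\Delta^{-3/4}.$$
Together with (\ref{B}) this gives
\begin{equation}\label{Om}
\Omega\leq Cr^4\ \text{ where }\Delta>\tfrac12,\qquad \int_{\Delta\leq1/2}\Omega(z,w)\,d\mu(w)\leq Cr^{7/2}.
\end{equation}
By (\ref{A}), $\E|\nabla Y_g|^2\leq Cr^{-2}\iint\Omega|\rho|\,d\mu\,d\mu\leq Cr^{3/2}N$, which proves the first bound.

Let $R(y,s):=g(y+s)-g(y)-\Re(g'(y)s)$ and $R_j(z):=R(\xi^{j,x}\cdot v(z),\delta v_j(z))$. Then $\R_j^g=\int\psi R_j\,d\mu$. We split this integral between $X_j:=\{z\in X:|v_j(z)|>\tau\}$ and its complement.

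\textbf{Step 1: Large entries.} Considering $|s|\leq r$ and $|s|>r$ separately, we see that for $|s|\leq|\delta|$,
$$|R(y,s)|\leq Cr^{-1}\big(|\delta|\,\omega(y)+\min(1,|\delta|)\,\omega(y+s)\big).$$
We have $\mu(X_j)\leq C\tau^{-2}$ by (\ref{schur}), and $\sum_j\mu(X_j)\leq C\tau^{-2}N$. By admissibility and (\ref{Om}),
\begin{align*}
\sum_j\int\E\Big(\int_{X_j}|R_j|\,d\mu\Big)^2d\gamma&\leq\frac{C\alpha}{r^2}\sum_j\iint_{X_j\times X_j}\Omega\,d\mu\,d\mu\\
&\leq\frac{C\alpha}{r^2}\,(r^{7/2}+r^4\tau^{-2})\sum_j\mu(X_j)\leq C\alpha\,rN .
\end{align*}

\textbf{Step 2: Small entries.} It remains to prove that, for each $z\in X$,
\begin{equation}\label{goal}
\int S(w)\,d\mu(w)\leq C\sqrt\tau,\qquad S(w):=\frac1\alpha\sum_{j:\,z,w\notin X_j}\int\big|\E[R_j(z)R_j(w)]\big|\,d\gamma .
\end{equation}
Let $u$ be $v(z)$ with its entries of modulus greater than $\tau$ replaced by $0$, and put $q(w):=\sum_j|u_j|^2|v_j(w)|^2$. Then
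$$q\leq\tau^2,\qquad \int q\,d\mu\leq C|u|^2 .$$

We bound $S$ in three ways. Let $z,w\notin X_j$. Deleting the $j$th entries of $v(z)$ and $v(w)$ changes their Gram matrix by $O(\tau^2)$. So, by Lemma \ref{dens}, the variables $\xi^{j,x}\cdot v(z)$ and $\xi^{j,x}\cdot v(w)$ have bounded densities, and their joint density is at most $C/\Delta$ if $\Delta>\tau$. Taylor's formula gives $\|R(\cdot,s)\|_{L^2(\C)}\leq C|s|$ and $\|R(\cdot,s)\|_{L^1(\C)}\leq C|s|^2$. Hence
\begin{equation}\label{S12}
S(w)\leq C\sum_j|v_j(z)||v_j(w)|\leq C,\qquad\text{and}\qquad S(w)\leq\frac{Cq(w)}\Delta\ \text{ if }\Delta>\tau .
\end{equation}
Finally, the Fourier representation in (\ref{dyadic}) gives
\begin{equation}\label{S3}
S(w)\leq Cr^{-4}q(w)\sup_{j,y}\prod_{k\neq j}|\chi(y_k)| ,
\end{equation}
where $y$ ranges over the vectors $(\lambda v(z)+\lambda'v(w))/r$ with $1/2\leq|\lambda|,|\lambda'|\leq2$.

By (\ref{B}) and (\ref{S12}), each of the regions $\{\Delta\leq\tau\}$ and $\{\tau<\Delta\leq1/2\}$ contributes at most $C\tau$ to (\ref{goal}). On the remaining region $S\leq Cq$. This proves (\ref{goal}) if $|u|^2\leq\sqrt\tau$.

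Suppose that $|u|^2>\sqrt\tau$. By (\ref{bessel}), the set where $|\langle v(w),u\rangle|>|u|^2/8$ has measure at most $C|u|^{-2}\leq C\tau^{-1/2}$. Its part in $\{\Delta>1/2\}$ therefore contributes at most $C\tau^{3/2}$. Take $w$ outside this set, and $j,y$ as in (\ref{S3}). Since $\langle v(z),u\rangle=|u|^2$,
$$|\langle y,u\rangle|\geq\frac{|u|^2}{4r}\geq\frac{\sqrt\tau}{4r}.$$
Put $L:=1+\sum_{k\neq j}\min(1,|y_k|^2)$. At most $L$ indices $k$ satisfy $k=j$ or $|y_k|>1$, and the sum of $|y_k|^2$ over the other indices is at most $L$. As $|y|\leq4/r$ and $|u_k|\leq\tau$,
$$|\langle y,u\rangle|\leq\frac4r\,\tau\sqrt L+\sqrt L\leq\frac{5\tau\sqrt L}r .$$
Thus $L\geq1/(400\tau)$. By (\ref{cramer}) and (\ref{S3}), $S(w)\leq C\tau^{-16}e^{-c/\tau}q(w)$, and (\ref{goal}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(1)]
By (\ref{PL}) we must show that $cN\leq\Var Y\leq CN$.

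\textbf{Step 1: Upper bound.} Let $\Var_j$ denote the variance in $\xi_j$ with the other coefficients fixed. Let $\gamma_0$ be the measure with density $\mathbf 1_{\{|x|\leq2\}}p(x)p(x')$. It is $C$-admissible and has mass at least $3/4$. A variance is at most the mean square deviation from any constant. So the Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives, for square integrable $W$,
\begin{equation}\label{ES}
\Var W\leq\sum_j\E\Var_jW\leq2\sum_j\int\E|W(\xi^{j,x'})-W(\xi^{j,x})|^2d\gamma_0 .
\end{equation}
For $W=Y_g$ the right side is at most $C\,\E|\nabla Y_g|^2+C\sum_j\int\E|\R_j^g|^2d\gamma_0$. Lemma \ref{sing} yields
\begin{equation}\label{approx}
\Var(Y-Y_\epsilon)+\E|\nabla Y-\nabla Y_\epsilon|^2\leq C\epsilon^{1/8}N .
\end{equation}
Using (\ref{smooth}) for one fixed $\epsilon$, we conclude that
\begin{equation}\label{upper}
\Var Y+\E|\nabla Y|^2\leq CN .
\end{equation}

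\textbf{Step 2: Lower bound.} We use a discrete form of the Cram\'er--Rao argument. Put $\varepsilon(z):=A^Tv(z)-\psi(z)v(z)$. Then
$$\sum_j(A\xi)_j\nabla_jY=\int\psi^2d\mu+\int\psi\,\frac{\xi\cdot\varepsilon}F\,d\mu .$$
By (\ref{H}) and Lemma \ref{dens}, $\E|\xi\cdot\varepsilon/F|\leq\|\xi\cdot\varepsilon\|_{L^4}\|1/F\|_{L^{4/3}}\leq C|\varepsilon|$. So (\ref{Toep}) gives $c_0>0$ with
\begin{equation}\label{drift}
\Big|\sum_j\E\big[(A\xi)_j\nabla_jY\big]\Big|\geq2c_0N .
\end{equation}

Since $p$ need not be differentiable, we replace derivatives by differences. For $0<t<1$ let
$$\kappa(x):=\mathbf 1_{\{|x|\leq1/t\}}\min\Big(1,\frac{p(x+t)}{p(x)},\frac{p(x+it)}{p(x)}\Big),$$
with $\kappa=0$ where $p=0$. Translation is continuous in $L^1$, so $\kappa(\xi_1)\to1$ in probability as $t\to0$. Since the rows of $A$ have bounded length,
\begin{equation}\label{err1}
\frac1N\sum_j\E\big|(1-\kappa(\xi_j))(A\xi)_j\big|^2\leq C\,\E\big[(1-\kappa(\xi_1))^2(1+|\xi_1|^2)\big]\to0\quad\text{as }t\to0 .
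\end{equation}
With $e_j$ the coordinate vectors of $\C^d$, put
$$Q_j:=\frac{Y(\xi+te_j)-Y(\xi)}t-i\,\frac{Y(\xi+ite_j)-Y(\xi)}t .$$
For $\delta\in\{t,it\}$, the image of $\kappa p\,dV_1$ under $x\mapsto(x,x+\delta)$ is $t^2$-admissible. So Lemma \ref{sing} and (\ref{smooth}) give
\begin{equation}\label{err2}
\sum_j\E\big[\kappa(\xi_j)|Q_j-\nabla_jY|^2\big]\leq(C\epsilon^{1/8}+C_\epsilon t^2)N .
\end{equation}
Choose $\epsilon$ and then $t$ small, independently of $n$. From (\ref{upper})--(\ref{err2}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{drift2}
\Big|\sum_j\E\big[\kappa(\xi_j)(A\xi)_jQ_j\big]\Big|\geq c_0N .
\end{equation}

For $l=0,1$ let $p_l(x):=x^l\kappa(x)p(x)$ and, where $p>0$,
$$s_l(x):=\frac{p_l(x-t)-p_l(x)-i\big(p_l(x-it)-p_l(x)\big)}{t\,p(x)} .$$
By the definition of $\kappa$, the numerator is at most $C_tp(x)$ in modulus everywhere. Hence $s_l(\xi_1)$ is bounded and has mean zero. A translation in the $j$th variable shows that the sum in (\ref{drift2}) equals $\E[Y\Sigma]$, where
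$$\Sigma:=\sum_{j\neq k}A_{jk}s_0(\xi_j)\xi_k+\sum_jA_{jj}s_1(\xi_j).$$
We have $\E\Sigma=0$. Terms of $\Sigma$ involving different sets of indices are orthogonal, so $\E|\Sigma|^2\leq C_t\sum|A_{jk}|^2\leq C_tN$. Therefore $c_0^2N^2\leq C_tN\Var Y$.
\end{proof}

\section{Asymptotic normality of random zeros}

For unit vectors $a$ put $h(a):=\E[1/(a\cdot\xi)]$. By Lemma \ref{dens}, $|h|\leq C$. The vector $b=(b_j^n)_j$ of (\ref{b}) is
\begin{equation}\label{b2}
b=N^{-1/2}\,\E\nabla Y,\qquad b_j=N^{-1/2}\int\psi\,h(v)\,v_j\,d\mu ,
\end{equation}
and $|b|\leq C$ by (\ref{bessel}). Once the corresponding linear term is removed, no single coefficient has a visible influence on $Y$, and the fluctuations are Gaussian.

\begin{thm}\label{main}
Assume (\ref{H}), take any sequence of ONBs, and put
$$Y^\circ:=N^{-1/2}(Y-\E Y)-\Re(b\cdot\xi).$$
\begin{itemize}
\item[(1)] $\max_j\E\Var_jY^\circ\to0$.
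\item[(2)] Let $a=a^n\in\C^d$ be bounded in length, with $\max_j|a_j|\to0$, and put $W:=Y^\circ+\Re(a\cdot\xi)$. Then the Wasserstein distance between $W$ and $\mathcal{N}(0,\Var W)$ tends to $0$.
\end{itemize}
\end{thm}

We use the following result of Chatterjee. Let $\eta$ be a vector with $d$ independent coordinates, $\eta'$ an independent copy, and $\eta^I$ the vector with coordinates $\eta'_j$ for $j\in I$ and $\eta_j$ for $j\notin I$. For a real function $U$ and $j\notin I$ put $D_j^I:=U(\eta^I)-U(\eta^{I\cup\{j\}})$ and $D_j:=D_j^\emptyset$. Define
$$T:=\frac12\sum_{I\subsetneq\{1,\dots,d\}}c_I\sum_{j\notin I}D_jD_j^I,\qquad c_I:=\frac1{\binom d{|I|}(d-|I|)} .$$

\begin{thm}[{\cite[Theorem 2.2]{C08}}]\label{Ch}
If $U(\eta)$ has mean zero and variance $\sigma^2\in(0,\infty)$, then the Wasserstein distance between $U(\eta)/\sigma$ and $\mathcal{N}(0,1)$ is at most
$$\frac{\sqrt{\Var T}}{\sigma^2}+\frac1{2\sigma^3}\sum_j\E|D_j|^3 .$$
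\end{thm}

Note that $\sum_Ic_I\leq1+\log d$, and that $\sum_{I\not\ni j}c_I=1$ for each $j$.

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1: Truncation.} For $M\geq2$ let
$$\tilde x:=x\mathbf 1_{\{|x|\leq M\}}-\E\big[\xi_1\mathbf 1_{\{|\xi_1|\leq M\}}\big],\qquad \eta:=(\tilde\xi_j)_j,\qquad \tilde\delta:=\tilde x'-\tilde x .$$
As $M\to\infty$, both $\int|\delta-\tilde\delta|^4d\gamma_0$ and $\E|(\xi-\eta)\cdot v(z)|^2=\E|\xi_1-\tilde\xi_1|^2$ tend to $0$. By (\ref{bessel}),
$$\E|\nabla Y_\epsilon(\xi)-\nabla Y_\epsilon(\eta)|^2\leq C_\epsilon N\,\E|\xi_1-\tilde\xi_1|^2 .$$
The second and third derivatives of $\ell_\epsilon$ are bounded. So when $\xi_j$ moves from $x$ to $x'$, the difference $Y_\epsilon(\xi)-Y_\epsilon(\eta)$ changes by at most
\begin{multline*}
|\delta|\,|\nabla_jY_\epsilon(\xi)-\nabla_jY_\epsilon(\eta)|+|\delta-\tilde\delta|\,|\nabla_jY_\epsilon(\eta)|\\
+C_\epsilon\int\Big(|\delta|^2|(\xi-\eta)\cdot v|+|\delta-\tilde\delta|\,(|\delta|+|\tilde\delta|)\Big)|v_j|^2d\mu ,
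\end{multline*}
where all terms are evaluated at $\xi_j=x$. Insert this in (\ref{ES}) and use (\ref{schur}) and (\ref{smooth}). We find that $N^{-1}\Var(Y_\epsilon(\xi)-Y_\epsilon(\eta))\to0$ as $M\to\infty$, uniformly in $n$.

Now set
$$U(\x):=Y_\epsilon(\x)-\E Y_\epsilon(\eta)+\Re\big((\sqrt Na-\E\nabla Y_\epsilon(\eta))\cdot\x\big).$$
By the above and (\ref{approx}), we can make $\|W-N^{-1/2}U(\eta)\|_{L^2}$ arbitrarily small, uniformly in $n$, by choosing $\epsilon$ and then $M$. Both conclusions of the theorem are stable under such approximation. It therefore suffices to prove them for $N^{-1/2}U(\eta)$, with $a=0$ in (1). In the rest of the proof, constants may depend on $\epsilon$, $M$ and $\sup_n|a|$.

\textbf{Step 2: Second differences.} Let $\x\in\C^d$, and let $s,t\in\C^d$ have entries of modulus at most $2M$. Put
$$H_{jk}:=U(\x+s_je_j+t_ke_k)-U(\x+s_je_j)-U(\x+t_ke_k)+U(\x).$$
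By (\ref{ell}),
$$H_{jk}=-\iint\psi\,\e(\lambda\,\x\cdot v)\big(\e(\lambda s_jv_j)-1\big)\big(\e(\lambda t_kv_k)-1\big)\,d\mu\,d\nu_\epsilon(\lambda).$$
We have $\e(\lambda s_jv_j)-1=i\Re(\lambda s_jv_j)+O(|\lambda s_j|^2|v_j|^2)$. By (\ref{bessel}) and (\ref{schur}), for $|\lambda|\leq1/\epsilon$ this kernel defines an operator $\C^d\to L^2(\mu)$ of norm at most $C|\lambda|\max_j|s_j|$. Thus the operator norm of the matrix $H$ satisfies
\begin{equation}\label{op}
\|H\|\leq C\max_j|s_j|\,\max_k|t_k| .
\end{equation}

Let $V$ be the real or imaginary part of $\nabla_jY_\epsilon-\E\nabla_jY_\epsilon(\eta)$. Letting $s\to0$ in (\ref{op}), after division by $\max_j|s_j|$, we get
$$\Theta:=\sum_k\big(V(\eta)-V(\eta^{\{k\}})\big)^2\leq C .$$
The Efron--Stein inequality gives $\E V(\eta)^2\leq C$. Applied to $V^2$, together with the exchangeability of $\eta$ and $\eta^{\{k\}}$, it gives $\Var(V(\eta)^2)\leq2\E[V(\eta)^2\Theta]\leq C$. Hence $\E V(\eta)^4\leq C$.

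By (\ref{smooth}),
$$|D_j^I|\leq C\big(1+|\nabla_jY_\epsilon(\eta^I)-\E\nabla_jY_\epsilon(\eta)|+\sqrt N|a_j|\big).$$
It follows that
\begin{equation}\label{D}
\sum_{j\notin I}|D_j^I|^2\leq CN\ \text{ surely},\qquad \E D_j^4\leq C(1+N^2|a_j|^4).
\end{equation}
For $a=0$ we get $\E\Var_jU(\eta)=\frac12\E D_j^2\leq C$, which proves (1). In general (\ref{D}) gives $\sum_j\E D_j^4=o(N^2)$, and then $\sum_j\E|D_j|^3=o(N^{3/2})$ by the Cauchy--Schwarz inequality.

\textbf{Step 3: Concentration of $T$.} We apply the Efron--Stein inequality to $T$ as a function of the independent pairs $(\eta_k,\eta'_k)$. Fix new values for all the pairs. When only the $k$th pair is replaced, $D_j^I$ changes, for $j\neq k$, by a quantity $H_{jk}^I$. Up to sign, these are entries of a matrix $H$ as in Step 2, with $\x=\eta^I$. Deleting the diagonal and some rows at most doubles its norm. So (\ref{op}) and (\ref{D}) give
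$$\sum_k\Big(\sum_{j\notin I,\ j\neq k}\big(H^\emptyset_{jk}D_j^I+D_jH^I_{jk}+H^\emptyset_{jk}H^I_{jk}\big)\Big)^2\leq CN .$$
This controls the change of the terms of $T$ with $j\neq k$. The terms with $j=k$ add up to $\frac12\sum_{I\not\ni k}c_ID_kD_k^I$. Its second moment is at most $\E D_k^4$, because $D_k^I$ has the law of $D_k$. By Minkowski's inequality,
$$\Var T\leq CN(1+\log d)^2+C\sum_k\E D_k^4=o(N^2).$$
Theorem \ref{Ch} now proves (2) along any subsequence on which $N^{-1}\Var U(\eta)$ stays away from zero. Along subsequences on which this quantity tends to zero, (2) is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By (\ref{PL}), $n^{m/2}(\Z-\E\Z)=Y^\circ+\Re(b\cdot\xi)$. If $\max_j|b_j|\to0$, then Theorem \ref{main}(2) with $a=b$ and Theorem \ref{T2}(1) give (\ref{clt}).

In general, reorder each basis so that $|b_1|\geq|b_2|\geq\cdots$; this does not change the law of $f_n$. Pass to a subsequence on which $b_j\to\beta_j$ for every $j$. Then $\sum|\beta_j|^2<\infty$. Let $J=J_n\to\infty$ so slowly that
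$$\sum_{j\leq J}|b_j-\beta_j|^2\to0,\qquad \sum_{j\leq J}\E\Var_jY^\circ\to0 .$$
Put $W:=Y^\circ+\sum_{j>J}\Re(b_j\xi_j)$. Since $|b_j|\leq C/\sqrt J$ for $j>J$, Theorem \ref{main}(2) shows that $W\to s\,\mathcal{N}$ in distribution along a further subsequence. By the Efron--Stein inequality in the first $J$ variables, $W$ differs by $o(1)$ in $L^2$ from a variable independent of $\xi_1,\dots,\xi_J$. Adding $\sum_{j\leq J}\Re(b_j\xi_j)$ gives the stated limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} and Theorem \ref{T2}(2)]
By (\ref{b2}) and (\ref{diag}), $|b_j|\leq C\int_X|P_j|e^{-n\varphi}dV_m$. For graded bases, Lemma \ref{graded} therefore gives $\max_j|b_j|\to0$. If $\zeta\xi_1$ has the law of $\xi_1$ and $\zeta\neq1$, then $h=\zeta^{-1}h$, so $b=0$ in every basis. In both cases Theorem \ref{T3} applies.
\end{proof}

\section{Failure of asymptotic normality}

In this section the law of $\xi_1$ is invariant under no nontrivial rotation. We first note that if $U$ and $U'$ are complex random variables with densities bounded by $C$, then
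\begin{equation}\label{holder}
\big|\E[1/U]-\E[1/U']\big|\leq C'\,(\E|U-U'|)^{1/3}.
\end{equation}
Indeed, replacing $1/w$ by the $r^{-2}$-Lipschitz function $\overline w/\max(|w|,r)^2$ changes each expectation by $O(r)$, and we optimize in $r$.

\begin{lem}\label{nonzero}
There are $k\geq1$ and a unit vector $a\in\C^k$ with $h(a)\neq0$.
\end{lem}

\begin{proof}
Let $U=\xi_1+\xi_2+\sum_{j=3}^ka_j\xi_j$. Differentiating (\ref{ell}), taking expectations and letting $r\to0$, we get
$$\E[1/U]=\frac1{2\pi i}\int\prod_{j=3}^k\chi(a_j\lambda)\,\frac{\chi(\lambda)^2}{\overline\lambda}\,dV_1(\lambda).$$
Suppose the lemma is false. Then the nonzero finite measure $\chi^2\,\overline\lambda^{\,-1}dV_1$ annihilates the unital algebra generated by the functions $\lambda\mapsto\chi(s\lambda)$, $s\in\C\setminus\{0\}$. These functions are continuous on the Riemann sphere, and $\overline{\chi(s\lambda)}=\chi(-s\lambda)$.

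They separate $\infty$ from each $\lambda\in\C$, as we see by taking $s$ small. If they do not separate $\lambda,\lambda'\in\C$, then $\lambda\xi_1$ and $\lambda'\xi_1$ have the same law. This forces $|\lambda|=|\lambda'|$, and then $\lambda=\lambda'$ by our assumption. By the Stone--Weierstrass theorem the algebra is dense, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(3)]
To an ONB we attach the linear functional
$$\mathfrak b(f):=N^{-1/2}\int\psi\,h(v)\,\widehat f\,d\mu,\qquad f\in\pn .$$
Thus $b_j=\mathfrak b(P_j)$ and $\|\mathfrak b\|=|b|$. We first construct bases with $\|\mathfrak b\|\geq c$, and then align one basis vector with $\mathfrak b$.

\textbf{Step 1: A local integral.} Take $k$ and $a$ from Lemma \ref{nonzero}, and let $\Gamma$ be an independent standard complex Gaussian variable. For $0\leq t\leq1$ put
$$\phi(t):=\E\Big[\frac1{t\sum_{l\leq k}a_l\xi_l+\sqrt{1-t^2}\,\Gamma}\Big],\qquad \mathcal I(t):=\int_{\C^m}e^{-|u|^2}\phi\big(te^{-|u|^2}\big)\,dV_m(u).$$
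The denominators have uniformly bounded densities. So $\phi$ is continuous by (\ref{holder}), and $\phi(1)\neq0$. In polar coordinates, for $y\geq0$,
$$e^{-y}\,\mathcal I(e^{-y})=\frac{\pi^m}{(m-1)!}\int_y^\infty(s-y)^{m-1}e^{-s}\phi(e^{-s})\,ds .$$
The $m$th derivative of the right side is $(-\pi)^me^{-y}\phi(e^{-y})\not\equiv0$. We can therefore fix $t\in(0,1)$ with $\mathcal I(t)\neq0$.

\textbf{Step 2: A partly localized basis.} Since $\int\psi\,dV_m=0$ and $\psi\not\equiv0$, there is a closed ball on which $\psi>0$. Let $L$ be a large constant. After discarding at most $k$ of them, label the points of $(L/\sqrt n)\mathbb{Z}^{2m}$ in this ball as $z_{i,s}$, with $1\leq i\leq M$ and $0\leq s\leq k$. Then $M\geq c_LN$. We write $z_i:=z_{i,0}$, and $o_L(1)$ for quantities that tend to $0$ as $L\to\infty$, uniformly in $n$ and $i$.

By (\ref{off}) and Schur's test, the Gram matrix of the vectors $\kk_{z_{i,s}}$ is within $o_L(1)$ of the identity in operator norm. Applying its inverse square root, we obtain an orthonormal family $u_{i,s}$. Choose a $k\times(k+1)$ matrix $(\omega_{ls})$ with orthonormal rows and $\omega_{l0}=ta_l$. The polynomials
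$$P_{i,l}:=\sum_{s=0}^k\omega_{ls}u_{i,s},\qquad 1\leq i\leq M,\quad 1\leq l\leq k,$$
are orthonormal. Let $y(z)\in\C^{kM}$ be the vector of the values $\widehat P_{i,l}(z)$.

Fix $i$ and $z\in X$ with $|z-z_i|\leq L/(2\sqrt n)$, and write $\rho=\rho(z,z_i)$. By (\ref{off}), the sum of $|\rho(z,z')|$ over the other lattice points $z'$ is $o_L(1)$. Hence $y(z)$ is within $o_L(1)$ of the vector equal to $t\rho\,a$ in the $i$th block and to $0$ in the others.

Complete $\{P_{i,l}\}$ by a Haar distributed ONB of its orthogonal complement, which has dimension $d'\geq M$. Let $\xi'$ and $\xi''$ be the coefficients of the two parts of the basis. Under the joint law of the basis and the coefficients, $F(z)$ has a bounded density by Lemma \ref{dens}, and it is distributed as
$$y(z)\cdot\xi'+\sqrt{1-|y(z)|^2}\,\frac{|\xi''|}{|\mathbf\Gamma|}\,\Gamma .$$
Here $\mathbf\Gamma$ is an independent standard Gaussian vector in $\C^{d'}$ with first coordinate $\Gamma$. Moreover,
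$$\E\Big|\frac{|\xi''|}{|\mathbf\Gamma|}\Gamma-\Gamma\Big|^2=\frac1{d'}\,\E\big(|\xi''|-|\mathbf\Gamma|\big)^2\to0 .$$
Let $h_*(z)$ be the Haar average of $h(v(z))$. By (\ref{holder}) and the rotation invariance of $\Gamma$,
$$\rho\,h_*(z)=|\rho|\,\big(\phi(t|\rho|)+o_L(1)+o(1)\big)\quad\text{as }n\to\infty .$$

We integrate this using (\ref{scale}) and (\ref{A}), and bound the integral over $|z-z_i|>L/(2\sqrt n)$ by (\ref{off}). Uniformly in $i$,
$$\int\psi(z)\,h_*(z)\,\rho(z,z_i)\,d\mu(z)=\frac{\psi(z_i)}{\det\Lambda_{z_i}}\,\mathcal I(t)+o_L(1)+o(1).$$
The factors $\psi(z_i)/\det\Lambda_{z_i}$ are bounded below by a positive constant. Fix $L$ large and let $f:=\sum_i\kk_{z_i}$, so that $\|f\|\leq2\sqrt M$. For large $n$ the Haar average of $\mathfrak b(f)$ has modulus at least $cM/\sqrt N$. So some completion satisfies
$$\|\mathfrak b\|\geq\tfrac c2\sqrt{M/N}\geq c_1>0 .$$
We fix such a basis and denote it by $\{P_j\}$.

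\textbf{Step 3: A perturbation of rank two.} A centered Gaussian law on $\mathbb{R}^2$ is symmetric, so $\xi_1$ is not a Gaussian vector. Choose $\zeta$ with $|\zeta|=1$ such that $\Re(\zeta\xi_1)$ is not Gaussian, and a unit vector $f_0\in\pn$ with $\mathfrak b(f_0)=\zeta\|\mathfrak b\|$. There is a unitary map $\mathcal U$ of $\pn$ with $\mathcal UP_1=f_0$ and $\operatorname{rank}(\mathcal U-I)\leq2$. We show that the bases $\{\mathcal UP_j\}$ have the required property.

Denote the objects attached to the new basis by $\tilde v$, $\tilde{\mathfrak b}$ and $\tilde b$. By (\ref{bessel}),
$$\int|\tilde v-v|^2d\mu\leq C\sum_j\|(\mathcal U-I)P_j\|^2\leq C .$$
Then (\ref{bessel}), (\ref{holder}) and H\"older's inequality give
$$\|\tilde{\mathfrak b}-\mathfrak b\|^2\leq\frac CN\int|\tilde v-v|^{2/3}d\mu\leq CN^{-1/3}.$$
Hence $\tilde b_1=\tilde{\mathfrak b}(f_0)=\zeta\|\mathfrak b\|+o(1)$. By Theorem \ref{main}(1), in the new basis
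$$n^{m/2}(\Z-\E\Z)=\|\mathfrak b\|\Re(\zeta\xi_1)+W_n+o(1)\quad\text{in }L^2,$$
where $W_n$ is independent of $\xi_1$ and bounded in $L^2$.

Both $\|\mathfrak b\|$ and $n^m\Var\Z$ lie between positive constants. So every subsequential limit in (\ref{clt}) is a sum of two independent variables, one of which is a positive multiple of $\Re(\zeta\xi_1)$. By Cram\'er's decomposition theorem, a sum of two independent variables is Gaussian only if each is Gaussian or constant. The limit is therefore not Gaussian.
\end{proof}

\end{document}
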